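\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\CB}{\mathsf{CB}}
\newcommand{\sg}{\mathsf{sg}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Exact Constants for Pessimism in\\ Offline Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ma and Srebro showed that $\ell_\infty$ pessimism is minimax optimal, up to logarithmic factors, over all $\ell_q$-constrained classes of offline linear contextual bandits. We give a pessimistic rule that attains the optimal adaptive \emph{constant}, as the dimension grows, for every $q$ simultaneously, and we compute these constants. Its complexity measure is, up to a factor $1+o(1)$, the pointwise smallest symmetric homogeneous measure that any rule can guarantee. For $q\ge2$ we also find the minimax risk exactly, and show that not knowing the radius of the class costs a factor of two. Under Gaussian noise this cost disappears over a superpolynomial range of radii, and pessimism is no longer optimal.
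\end{abstract}

\section{Introduction}
In offline reinforcement learning, a policy must be chosen from logged data that may cover some actions well and others hardly at all. The standard remedy is \emph{pessimism}, which ranks policies by a lower confidence bound on their value \cite{rashidinejad,jin,xie,zanette}.

For linear contextual bandits with $d$ features and $n$ samples, Li, Ma and Srebro \cite{lms} compared such rules on classes $\CB_q(\Lambda)$, in which an $\ell_q$ measure of how poorly the data cover the optimal policy is at most $\Lambda$. Write $1/p+1/q=1$. They proved that one rule, PUNC, has suboptimality at most $\sqrt{8\log(d/\delta)}\,d^{1/p}\Lambda/\sqrt n$ on every class, with probability $1-\delta$. They also proved a lower bound of order $d^{1/p}\Lambda/\sqrt n$ for sufficiently large $\Lambda$ and $n$. They left open the logarithmic gap, the case of small $\Lambda$, and the existence of a better complexity measure.

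Later work determines the minimax risk for a fixed action set up to constant factors \cite{maiti,yangyuan}. Bounds of that accuracy cannot tell whether adaptation has a constant-factor cost, or whether pessimism is the best way to adapt. We therefore ask:
\begin{center}
\emph{What is the exact best guarantee, and does pessimism attain it?}
\end{center}
Table~\ref{tab} summarizes our answer in the subgaussian model of \cite{lms}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $2\le q\le\infty$ & $1<q<2$ & $q=1$\\
\midrule
Upper bound of \cite{lms} & \multicolumn{3}{c}{$\sqrt{8\log(d/\delta)}\,d^{1/p}$}\\
Lower bound of \cite{lms} & \multicolumn{3}{c}{$c\,d^{1/p}$}\\
\midrule
Optimal, $\Lambda$ unknown & $(1+o(1))\,d^{1/p}$ & $(\gamma_p+o(1))\,d^{1/p}$ & $(1+o(1))\sqrt{2\log d}$\\
Optimal, $\Lambda$ known & exactly $\frac12d^{1/p}$ & order $\sqrt p\,d^{1/p}$ & $(1+o(1))\sqrt{2\log d}$\\
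\bottomrule
\end{tabular}
\caption{The coefficient of $\Lambda/\sqrt n$, for fixed $q$ as $d\to\infty$. The constant $\gamma_p$ is given in \eqref{eq:gamma}. Rows one and three concern a fixed confidence level, and rows two and four concern expectations.}
\label{tab}
\end{table}

\subsection*{Roadmap}
Section~\ref{sec:upper} builds a confidence set from the empirical moment generating function of the estimation error and analyzes the resulting rule. Section~\ref{sec:lower} proves that its guarantee cannot be improved. It then studies three kinds of extra information that do help: a known radius, Gaussian noise, and a design with small leverage scores. Our contributions are as follows.
\begin{itemize}
\item We identify the smallest attainable symmetric complexity measure, with leading constant one (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This gives the exact adaptive constant for every $q$ (Corollary~\ref{cor:adaptive}).
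\item We determine the minimax risk for every $\Lambda>0$: exactly for $q\ge2$, asymptotically for $q=1$, and up to universal constants in between (Theorem~\ref{thm:minimax}).
\item For Gaussian noise, we show that one rule attains $1+o(1)$ times the minimax risk for every fixed $q>1$ (Theorem~\ref{thm:free}). At $q=2$ it beats every confidence set of fixed shape by a factor of two (Proposition~\ref{prop:separation}).
\end{itemize}

\section{Problem setup}
We use the model of \cite{lms}. The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\R^d$, a test distribution $\rho$ on states, and a fixed design $\{(s_i,a_i)\}_{i=1}^n$. It observes $r_i=\phi(s_i,a_i)^\top\theta^\star+\eta_i$. The errors are independent and $1$-subgaussian, with unknown laws. Since constants matter here, we fix the usual meaning of that term: $\E e^{\lambda\eta_i}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.

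A policy has value $V(\pi)=\E_{s\sim\rho}[\phi(s,\pi(s))]^\top\theta^\star$, and $\pi^\star$ is an optimal policy. The matrix $\Phi$ has rows $\phi(s_i,a_i)^\top$, and $\Sigma=\Phi^\top\Phi/n$ is invertible. We assume $n\ge d\ge3$.

\paragraph{Whitened coordinates.}
Let $U=\Phi(\Phi^\top\Phi)^{-1/2}$ have rows $u_i^\top$. The numbers $\|u_i\|_2^2$ are the leverage scores. Put
\[
x_\pi=\Sigma^{-1/2}\E_{s\sim\rho}[\phi(s,\pi(s))],\qquad
\vartheta=\sqrt n\,\Sigma^{1/2}\theta^\star,\qquad
Y=U^\top r=\vartheta+\xi .
\]
Thus $Y$ is the rescaled least squares estimate. Since $U^\top U=I$, the error $\xi=U^\top\eta$ satisfies
\begin{equation}\label{eq:subg}
\E e^{\ip w\xi}\le e^{\|w\|_2^2/2}\quad\text{for all }w\in\R^d .
\end{equation}
Let $\X$ be the set of vectors $x_\pi$ of deterministic policies, assumed compact, and let $x^\star=x_{\pi^\star}$. A learning rule may be randomized and may return a mixture of policies, that is, a point $\widehat x\in\conv\X$. We call
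\[
\sqrt n\,\big(V(\pi^\star)-V(\widehat\pi)\big)=\ip{x^\star-\widehat x}{\vartheta}
\]
its \emph{regret}. The class $\CB_q(\Lambda)$ of \cite{lms} consists of all choices of test distribution, design, parameter and noise laws with $\|x^\star\|_q\le\Lambda$.

\paragraph{The feature map in lower bounds.}
As in \cite{lms}, upper bounds hold for every feature map, and lower bounds are proved for one. Ours is the \emph{universal} map. Its states are the nonempty compact subsets of $\R^d$, and the features available at a state are the points of that set. With $\rho$ a point mass, it realizes every pair of a design and a set $\X$.

The \emph{saturated design} has features $\sqrt n\,e_1,\dots,\sqrt n\,e_d$, followed by $n-d$ zero vectors with zero reward. For it, $\Sigma=I$ and $\xi=(\eta_1,\dots,\eta_d)$.

\paragraph{Notation.}
Throughout, $p,q\in[1,\infty]$ are conjugate, $B_q$ is the unit $\ell_q$ ball, and $L=\log d$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $o(1)$ refers to $d\to\infty$. ``Gaussian noise'' means $\eta_i\sim N(0,1)$.

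\section{Offline learning with sharp pessimism}\label{sec:upper}

\subsection{Building a subgaussian confidence set}
Each coordinate of $\xi$ is $1$-subgaussian. Our confidence set asks that the symmetrized empirical distribution of the coordinates be subgaussian too.

\begin{definition}
For $z\in\R^d$, let $S_z(\lambda)=\frac1d\sum_{j=1}^d\cosh(\lambda z_j)$, and set
\[
K=\{z\in\R^d:\ S_z(\lambda)\le e^{\lambda^2/2}\text{ for all }\lambda\ge0\}.
\]
Let $\|\cdot\|_\sg$ be the norm with unit ball $K$, and let $\|x\|_*=\max_{z\in K}\ip xz$ be its dual.
\end{definition}

The set $K$ is compact, convex, invariant under signed permutations, and contains $B_\infty$, so these are norms. The next lemma shows that $K$ needs almost no inflation to contain the error, although the coordinates of $\xi$ may be dependent.

\begin{lemma}\label{lem:valid}
Let $\delta\in(0,1)$ and $\beta=e^{3/L}\sqrt{1+4\log(6L^2/\delta)/L}$. Under \eqref{eq:subg}, $\|\xi\|_\sg\le\beta$ with probability at least $1-\delta/2$.
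\end{lemma}

Maximizing the worst value over the confidence set $Y-\beta K$ gives the deterministic policy
\[
\widehat\pi_\sg\in\argmax_\pi\ \big\{\ip{x_\pi}Y-\beta\|x_\pi\|_*\big\}.
\]

\begin{theorem}\label{thm:upper}
On every instance, with probability at least $1-\delta$,
\[
V(\pi^\star)-V(\widehat\pi_\sg)\le\Big(\beta+\sqrt{\log(2/\delta)/L}\Big)\frac{\|x^\star\|_*}{\sqrt n}.
\]
The factor in parentheses is $1+o(1)$ whenever $\log(1/\delta)=o(\log d)$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{The resulting $\ell_q$ constants}
The best constant in the inequality $\|x\|_*\le\Gamma\|x\|_q$ is
\[
\Gamma_p(d)=\max_{\|x\|_q\le1}\|x\|_*=\max_{z\in K}\|z\|_p .
\]

\begin{proposition}\label{prop:gamma}
\begin{enumerate}
\item[(a)] For $1\le p\le2$, $\Gamma_p(d)=d^{1/p}$.
\item[(b)] For $2<p<\infty$, $\Gamma_p(d)\le\gamma_pd^{1/p}$ and $\Gamma_p(d)/d^{1/p}\to\gamma_p$ as $d\to\infty$, where
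\begin{equation}\label{eq:gamma}
\gamma_p^{\,p}=\min_{\lambda>0}\frac{e^{\lambda^2/2}-1}{\lambda^p}\cdot\max_{s>0}\frac{s^p}{\cosh s-1}.
\end{equation}
\item[(c)] $\sqrt{2\log d}\le\Gamma_\infty(d)\le\sqrt{2\log(2d)}$.
\item[(d)] Uniformly in $p$ and $d$, $\Gamma_p(d)\asymp\sqrt{\min\{p,\log d\}}\;d^{1/p}$.
\end{enumerate}
\end{proposition}

For example, $\gamma_4\approx1.39$. Theorem~\ref{thm:upper} therefore removes the factor $\sqrt{\log d}$ from \cite[Theorem~1]{lms} for every fixed $q>1$, using a rule that does not depend on $q$.

\subsection{Connections to earlier learning rules}
\paragraph{Connection to $\ell_p$ confidence sets.}
The passage from a confidence set to a dual norm bound is that of \cite[Proposition~1]{lms}. Only the set is new. It lies inside $\Gamma_p(d)B_p$ for all $p$ at once. Hence it combines the advantages of $\ell_2$ pessimism \cite{xie,zanette} with those of PUNC and the tabular lower confidence bound \cite{rashidinejad}. For $p\le2$ alone, or for $p=\infty$ alone, the same leading constant follows by tuning an $\ell_2$ or $\ell_\infty$ ball with standard tail bounds \cite{hkz}.

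\paragraph{Connection to localized penalties.}
Zhang, Zhai and Zanette \cite{trust} penalize stochastic policies by a localized Gaussian supremum, over a grid of Euclidean radii. Their penalty uses the geometry of the action set, whereas $\|\cdot\|_*$ does not. Our penalty charges a flat $k$-sparse vector according to $\log(ed/k)$ in place of $\log d$. Sorted $\ell_1$ penalties achieve the same effect, up to constants, in sparse regression \cite{blt}.

\section{Can any learning rule do better?}\label{sec:lower}

\subsection{The smallest complexity measure}
Call $G:\R^d\to[0,\infty)$ a \emph{symmetric complexity measure} if it is invariant under signed permutations and $G(tx)=tG(x)$ for $t\ge0$. Every multiple of an $\ell_q$ norm qualifies, and so does any minimum of such multiples. Convexity is not required.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds for all $n\ge d\ge d_0$. Let $G$ be a symmetric complexity measure and let $b\ge0$. Suppose that some rule satisfies
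\[
V(\pi^\star)-V(\widehat\pi)\le\frac{G(x^\star)+b}{\sqrt n}
\]
with probability at least $4/5$ on every instance of the universal feature map. Then
\[
G(x)\ge(1-\varepsilon)\|x\|_*\qquad\text{for every }x\in\R^d .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the question of a better complexity measure \cite[Section~4.4]{lms} among symmetric measures. Some symmetry is needed for a smallest measure to exist, since Theorem~\ref{thm:upper} can be applied in a basis adapted to any one prescribed vector.

\begin{corollary}\label{cor:adaptive}
Fix $\delta\in(0,1/5]$. The following hold with $o(1)$ uniform in $q\in[1,\infty]$ and $n\ge d$.
\begin{enumerate}
\item[(a)] On every instance of every $\CB_q(\Lambda)$, the rule $\widehat\pi_\sg$ has suboptimality at most $(1+o(1))\Gamma_p(d)\Lambda/\sqrt n$ with probability at least $1-\delta$.
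\item[(b)] Suppose a rule has suboptimality at most $C\Lambda/\sqrt n$ with probability at least $1-\delta$ throughout $\CB_q(\Lambda)$, for one $q$ and all $\Lambda\ge\Lambda_0$. Then $C\ge(1-o(1))\Gamma_p(d)$.
\end{enumerate}
\end{corollary}

Part (a) is Theorem~\ref{thm:upper}. Part (b) is Theorem~\ref{thm:lower} with $G=C\|\cdot\|_q$ and $b=C\Lambda_0$.

\paragraph{An example with two radii.}
The lower bound rests on the fact that a saturated design cannot separate signal from noise. Here is its simplest form. Suppose a rule has \emph{expected} regret at most $C\Lambda$ on $\CB_q(\Lambda)$ for both $\Lambda=1$ and $\Lambda=d^2$. Take the saturated design, $t=d^{2-1/q}$, and
\[
\X=\{0\}\cup\{tw:\ w\in\{\pm1\}^d,\ w_1=-1\}.
\]
Let $\zeta$ be uniform on $\{\pm1\}^d$, and let $\alpha$ be the expected weight that the rule puts on nonzero actions when $Y=e_1+\zeta$.

If $\vartheta=e_1$ and $\zeta$ is the noise, then $x^\star=0$, so $\alpha t\le C$. If $\vartheta=e_1+\zeta$ and there is no noise, the instance lies in $\CB_q(d^2)$, and the regret averaged over $\zeta$ is at least $t(d-2)-\alpha td$. Hence $t(d-2)-Cd\le Cd^2$, that is,
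\begin{equation}\label{eq:two}
C\ge\frac{d-2}{d+1}\,d^{1/p}.
\end{equation}

\subsection{Exact minimax risk for a known radius}
For the universal feature map, let
\[
\Risk_q(\Lambda)=\inf_{\widehat\pi}\ \sup_{\CB_q(\Lambda)}\ \E\big[V(\pi^\star)-V(\widehat\pi)\big],
\]
and let $\Risk_q^{\sf G}(\Lambda)$ be the same quantity restricted to Gaussian noise. Rescaling $\X$ shows that both are proportional to $\Lambda$.

\begin{theorem}\label{thm:minimax}
For all $n\ge d$ and $\Lambda>0$:
\begin{enumerate}
\item[(a)] If $2\le q\le\infty$, then $\Risk_q(\Lambda)=\dfrac{d^{1/p}\Lambda}{2\sqrt n}$.
\item[(b)] For every $q$, $\Risk_q(\Lambda)\asymp\Risk^{\sf G}_q(\Lambda)\asymp\sqrt{\min\{p,\log d\}}\;d^{1/p}\Lambda/\sqrt n$.
\item[(c)] Both $\Risk_1(\Lambda)$ and $\Risk_1^{\sf G}(\Lambda)$ equal $(1+o(1))\Lambda\sqrt{2\log(d)/n}$.
\item[(d)] $\Risk_2^{\sf G}(\Lambda)=(\frac12+o(1))\Lambda\sqrt{d/n}$.
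\end{enumerate}
The Gaussian lower bounds hold for every fixed design.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The optimal rule in (a) uses a quadratic penalty over mixtures:
\begin{equation}\label{eq:ridge}
\widehat x=\argmax_{x\in\conv\X}\Big\{\ip xY-\frac\lambda2\|x\|_2^2\Big\},\qquad\lambda=\frac{d^{1/q}}{\Lambda}.
\end{equation}
The proof also shows that $\frac12+o(1)$ is the optimal constant at any fixed confidence level. So for $q\ge2$, not knowing $\Lambda$ asymptotically costs a factor of exactly two. Not knowing $q$ costs nothing more.

\subsection{When adaptation is free}
The obstruction in \eqref{eq:two} disappears when the data can be split into two independent estimates of $\vartheta$.

\begin{theorem}\label{thm:free}
Let $1/\varepsilon\ge4$ be an integer and let $B\ge1$. For a universal constant $C$, put
\[
\Delta_p=C\varepsilon+C\,d^{-1/\max\{p,2\}}\sqrt{\varepsilon^{-1}\log(dB/\varepsilon)} .
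\]
\begin{enumerate}
\item[(a)] Under Gaussian noise, one rule has expected suboptimality at most $(1+\Delta_p)\Risk_q^{\sf G}(\Lambda)$ on $\CB_q(\Lambda)$, for all $q\in[1,\infty]$ and all $\Lambda\in[1/B,B]$.
\item[(b)] Under subgaussian noise, suppose all leverage scores are at most $\varepsilon^3/25$. Then one rule has expected suboptimality at most $(1+\Delta_2)\,d^{1/p}\Lambda/(2\sqrt n)$ on $\CB_q(\Lambda)$, for all $q\ge2$ and all $\Lambda\in[1/B,B]$.
\end{enumerate}
\end{theorem}

With $\varepsilon=1/\lceil4\log d\rceil$ and $B=d^{\log d}$, we have $\Delta_p=o(1)$ for every fixed $q>1$. Part (a) is an existence result, since it combines nearly minimax rules for the individual classes. Part (b) combines copies of \eqref{eq:ridge}, and it is sharp at $q=2$ by Theorem~\ref{thm:minimax}(d). Confidence sets of fixed shape cannot match either rule.

\begin{proposition}\label{prop:separation}
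Fix any design and any $\Lambda>0$, and let the noise be Gaussian. Each bound below holds with probability $1-o(1)$ on some two-armed instance.
\begin{enumerate}
\item[(a)] On $\CB_q(\Lambda)$, PUNC has suboptimality at least $(1-o(1))\sqrt{2\log(d/\delta)}\,d^{1/p}\Lambda/\sqrt n$.
\item[(b)] Let $K_0$ be a compact set, depending only on the design, with $\P(\xi\in K_0)\ge1/2$. On $\CB_2(\Lambda)$, pessimism over $Y-K_0$ has suboptimality at least $(1-o(1))\Lambda\sqrt{d/n}$.
\end{enumerate}
\end{proposition}

In particular, PUNC really does lose a factor $\sqrt{\log d}$ for each fixed $q>1$. For $q=2$, this possibility was raised in \cite[Section~4.2]{lms}. Both results are proved in Appendix~\ref{app:free}.

\subsection{Comparisons with earlier lower bounds}
\paragraph{Comparison to tabular constructions.}
Theorem~2 of \cite{lms}, which builds on \cite{xiao,rashidinejad}, requires $\Lambda\ge\sqrt8\,d^{1/q-1/2}$ (or $\Lambda\ge2$ when $q=1$) and $n\ge d^{2/p}\Lambda^2$. Theorem~\ref{thm:minimax} needs only $n\ge d$, and its order is larger by $\sqrt{\min\{p,\log d\}}$. Their instances are tabular and ours are not, so we make no claim about the best tabular constants.

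\paragraph{Comparison to Gaussian width bounds.}
Let $\X$ be compact and convex with $0\in\X$, and let the noise be Gaussian. Yang and Yuan \cite[Proposition~2.1]{yangyuan} place the minimax regret over $\vartheta\in\R^d$ between $1-1/\sqrt2$ and $2$ times the Gaussian width of $\X$. See also \cite{maiti}. The lower bound in Theorem~\ref{thm:minimax}(b) is their bound for $\X=\Lambda B_q$, which we include for completeness. Their inequality does not give the constants in (a), (c) and (d), and it does not address adaptation.

\section{Conclusion}
Under unknown subgaussian noise, pessimism with the set $K$ gives the best symmetric adaptive guarantee, including its leading constant. For $q\ge2$, a known radius halves that constant, and so does the ability to split the data. Several questions remain open.
\begin{itemize}
\item \emph{The remaining constants.} We determine only the order of $\Risk_q$ for $1<q<2$, and of $\Risk_q^{\sf G}$ for $q\notin\{1,2\}$.
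\item \emph{Moderate dimension.} The factor in Theorem~\ref{thm:upper} tends to one only at rate $1/\sqrt{\log d}$. We have not found the best lower-order terms.
\item \emph{Computation.} It would be useful to have an explicit and efficient rule for Theorem~\ref{thm:free}(a).
\end{itemize}

\appendix
\section{Additional literature}
Di, Zhao, Ji and Gu \cite{dem} characterize the sample complexity of offline bandits with a convex reward class, up to doubly logarithmic factors. Yang and Yuan \cite{yangyuan} obtain exact local minimax constants with the dimension and action set fixed and $n\to\infty$. Neither paper studies adaptation to the coverage of the optimal policy.

Several of our tools come from elsewhere. The norm $\|\cdot\|_\sg$ is the classical subgaussian norm \cite{bk} of a symmetrized empirical distribution. Empirical variance proxies of independent samples are studied in \cite{lxx}, and those of three-point laws in \cite{ama}. Strongly convex penalties appear in offline RL in \cite{zhan}, and their use to obtain sharp constants is familiar from aggregation \cite{drz}. The proof of Theorem~\ref{thm:minimax}(d) uses soft covering \cite{hv}, with a truncation as in \cite{cd}. The Gaussian splitting in Theorem~\ref{thm:free} is Nemirovski's \cite{nem}, and pessimistic selection over a grid of radii appears in \cite{trust}.

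\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
We first record some elementary facts about $K$.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] If $z\in K$, then $\|z\|_2\le\sqrt d$ and $\#\{j:|z_j|\ge t\}\le2de^{-t^2/2}$ for $t\ge0$. In particular, $\|z\|_\infty\le\sqrt{2\log(2d)}$.
\item[(b)] If $1\le k\le d$, $\|z\|_\infty\le1$ and $\|z\|_2^2\le k$, then $\sqrt{2\log(d/k)}\,z\in K$. In particular, $\|x\|_*\ge\sqrt{2L}\,\|x\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\lambda\to0$ in the definition of $K$ to get the first bound. Take $\lambda=t$ and use $\cosh u\ge e^{|u|}/2$ to get the second.

For (b), put $y=\log(d/k)$ and compare the coefficients of $\lambda^{2m}/(2m)!$ on the two sides of the defining inequality. For $m\ge1$,
\[
(2y)^m\,\frac1d\sum_jz_j^{2m}\le(2y)^me^{-y}\le(2m/e)^m\le(2m-1)!!\,.
\]
The last step sums the inequality $\log(2i-1)\ge\frac12\int_{2i-2}^{2i}\log u\,du$ over $i\le m$. Taking $k=1$ gives $\sqrt{2L}\,B_2\subseteq K$.
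\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}
\paragraph{Step 1: one value of $\lambda$.}
Let $E_1,E_2,\dots$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $W_i=E_1+\dots+E_i$. For an integer $m\ge1$, the power $S_\xi(\lambda)^m$ is the average of $e^{\lambda\ip{W_m}\xi}$ over $W_m$. By \eqref{eq:subg},
\[
\E S_\xi(\lambda)^m\le\E e^{\lambda^2\|W_m\|_2^2/2}.
\]
Take $m=1+\lfloor L/(2\lambda^2)\rfloor$. For $i<m$ we have $\lambda^2\|W_i\|_1\le L/2$. Since $\cosh-1$ is superadditive on $[0,\infty)$,
\[
\E\big[e^{\lambda^2\ip{W_i}{E_{i+1}}}\,\big|\,W_i\big]
\le1+\frac{\cosh(\lambda^2\|W_i\|_1)-1}d\le1+\frac1{2\sqrt d}.
\]
As $\|W_{i+1}\|_2^2=\|W_i\|_2^2+1+2\ip{W_i}{E_{i+1}}$, induction gives
\[
\E S_\xi(\lambda)^m\le\exp\Big(\frac{m\lambda^2}2+\frac m{2\sqrt d}\Big).
\]
Let $T=\log(6L^2/\delta)$ and $\sigma^2=1+4T/L$. By Markov's inequality and $1/m\le2\lambda^2/L$, with probability at least $1-e^{-T}$,
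\[
\log S_\xi(\lambda)\le\frac{\sigma^2\lambda^2}2+\frac1{2\sqrt d}.
\]

\paragraph{Step 2: all values of $\lambda$.}
Put $w=\xi/\sigma$, $\psi=\log S_w$ and $N=\lceil2L^{3/2}\rceil\le3L^2$. Apply Step 1 at $\lambda/\sigma$ and take a union bound. With probability at least $1-\delta/2$,
\[
\psi(\lambda)\le\frac{\lambda^2}2+\frac1{2\sqrt d}\qquad\text{for }\lambda\in\{0,1/L,\dots,N/L\}.
\]
Work on this event. Since $\psi$ is convex, the same bound holds between grid points after adding $1/(8L^2)$. At the last grid point $\lambda_1=N/L\ge2\sqrt L$,
\[
\lambda_1\|w\|_\infty\le\log(2d)+\psi(\lambda_1)\le2L+\lambda_1^2/2\le\lambda_1^2 .
\]
Thus $\psi'\le\|w\|_\infty\le\lambda_1$, and $\psi(\lambda)-\lambda^2/2$ is nonincreasing beyond $\lambda_1$. Using $L^2\le3\sqrt d$, we obtain
\[
\psi(\lambda)\le\lambda^2/2+2/L^2\qquad\text{for all }\lambda\ge0 .
\]

\paragraph{Step 3: removing the additive term.}
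If $\lambda^2\ge2/L$, then $\psi(\lambda)\le(1+2/L)\lambda^2/2$. If $\lambda^2\le2/L$, we use that $(S_w(\lambda)-1)/\lambda^2$ is nondecreasing:
\[
\psi(\lambda)\le S_w(\lambda)-1\le\frac{\lambda^2}2\,L\big(e^{1/L+2/L^2}-1\big)\le\frac{\lambda^2}2\,(1+2/L)\,e^{3/L}.
\]
In both cases $\psi(\lambda)\le e^{6/L}\lambda^2/2$. Hence $\|\xi\|_\sg\le e^{3/L}\sigma=\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
When $\|\xi\|_\sg\le\beta$, the selected point satisfies
\[
\ip{\widehat x}\vartheta\ge\ip{\widehat x}Y-\beta\|\widehat x\|_*\ge\ip{x^\star}Y-\beta\|x^\star\|_* .
\]
The regret is then at most $\beta\|x^\star\|_*-\ip{x^\star}\xi$. By \eqref{eq:subg}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:onedir}
-\ip{x^\star}\xi\le\|x^\star\|_2\sqrt{2\log(2/\delta)} .
\end{equation}
Lemma~\ref{lem:K}(b) and a union bound complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:gamma}}
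Part (a) follows from $B_\infty\subseteq K\subseteq\sqrt d\,B_2$, and part (c) from Lemma~\ref{lem:K}.

For (d), integrating the tail bound in Lemma~\ref{lem:K}(a) gives $\Gamma_p\lesssim\sqrt p\,d^{1/p}$. Also $\Gamma_p\le d^{1/p}\Gamma_\infty$. In the other direction, Lemma~\ref{lem:K}(b) gives $\Gamma_p\ge k^{1/p}\sqrt{2\log(d/k)}$ for integers $1\le k\le d$. Take $k=\lfloor de^{-p}\rfloor$ if $p\le L$, and $k=1$ otherwise.

For (b), both extrema in \eqref{eq:gamma} are attained in $(0,\infty)$ because $p>2$. Call the optimizers $\lambda_*$ and $s_*$. For every real $t$,
\[
|t|^p\le\lambda_*^{-p}\,\frac{s_*^p}{\cosh s_*-1}\,\big(\cosh(\lambda_*t)-1\big).
\]
Summing over the coordinates of $z\in K$ proves the upper bound.

For the limit, set $a=s_*/\lambda_*$ and $\omega=(e^{\lambda_*^2/2}-1)/(\cosh s_*-1)$, so that $\omega a^p=\gamma_p^p$. Consider
\[
f(\lambda)=\big(e^{\lambda^2/2}-1\big)-\omega\big(\cosh(a\lambda)-1\big)
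=\sum_{m\ge1}\big((2m-1)!!-\omega a^{2m}\big)\frac{\lambda^{2m}}{(2m)!}.
\]
At $\lambda_*$ the two terms of the difference are equal. By stationarity of $\lambda_*$ and $s_*$, both have logarithmic derivative $p/\lambda_*$. So $\lambda_*$ is a zero of $f$ of multiplicity at least two.

The sequence $\log(2m-1)!!$ is strictly convex and superlinear. Hence the coefficients of $f$ change sign at most twice and are eventually positive. Descartes' rule for entire power series \cite{ps} says that the number of positive zeros, counted with multiplicity, is at most the number of sign changes. Therefore the sign pattern is $+,-,+$, the double zero is the only positive zero, and $f\ge0$.

The sign pattern gives $\omega a^2<1<\omega a^{2m}$ for some $m\ge2$, so $a>1$ and $\omega<1$. Since $f\ge0$, the vector with $\lfloor\omega d\rfloor$ entries equal to $a$ and all others zero lies in $K$. Its $\ell_p$ norm is $(\gamma_p+o(1))d^{1/p}$. \qed

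\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The main step is to show that independent subgaussian noise can imitate any point of $K$. Write $|\zeta|_{(k)}$ for the $k$th largest absolute coordinate of $\zeta$.

\begin{lemma}\label{lem:imitate}
For every $\varepsilon\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, and let $z\in K$ satisfy $z_1\ge\dots\ge z_d\ge0$. Then there is a symmetric, finitely supported, $1$-subgaussian law $\nu$ such that $\zeta\sim\nu^{\otimes d}$ satisfies
\[
\P\big(|\zeta|_{(k)}\ge(1-\varepsilon)z_k\text{ for all }k\big)\ge0.9 .
\]
\end{lemma}
\begin{proof}
Let $M=(4/\varepsilon)\log(40/\varepsilon^2)$. Let $J\in\{1,\dots,d\}$ have distribution function
\[
\P(J\le k)=\min\{1,((1+\varepsilon)k+M)/d\},\qquad k=1,\dots,d .
\]
Let $\nu$ be the law of $\pm z_J/\sqrt{1+2\varepsilon}$, with an independent uniform sign.

\emph{Subgaussianity.} By the definitions of $J$ and $K$,
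\begin{equation}\label{eq:mgf}
\E\cosh(\lambda z_J)-1\le(1+\varepsilon)\big(e^{\lambda^2/2}-1\big)+\frac Md\big(\cosh(\lambda z_1)-1\big).
\end{equation}
Let $\lambda_0^2=\varepsilon^{-1}\log(2+M)$. The last term of \eqref{eq:mgf} is always at most $M(e^{\lambda^2/2}-1)$. So for $\lambda\ge\lambda_0$,
\[
\E\cosh(\lambda z_J)\le(2+M)e^{\lambda^2/2}\le e^{(1+2\varepsilon)\lambda^2/2}.
\]
For $0\le\lambda\le\lambda_0$, the last term is at most $\frac{\lambda^2}2Mz_1^2e^{\lambda_0z_1}/d$. Since $z_1\le\sqrt{2\log(2d)}$, this is at most $\varepsilon\lambda^2/2$ once $d\ge d_0(\varepsilon)$. Bernoulli's inequality then gives
\[
\E\cosh(\lambda z_J)\le1+(1+2\varepsilon)\big(e^{\lambda^2/2}-1\big)\le e^{(1+2\varepsilon)\lambda^2/2}.
\]
Thus $\nu$ is $1$-subgaussian.

\emph{Order statistics.} Among $d$ independent copies of $J$, let $N_k$ count those that are at most $k$. Either $N_k=d$ surely, or $N_k$ is binomial with mean $\mu=(1+\varepsilon)k+M$. In the second case $(\mu-k)/\mu\ge\varepsilon/2$, and the Chernoff bound gives
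\[
\P(N_k<k)\le e^{-(\mu-k)^2/(2\mu)}\le e^{-\varepsilon(\varepsilon k+M)/4}.
\]
These probabilities sum to at most $4\varepsilon^{-2}e^{-\varepsilon M/4}=0.1$. If $N_k\ge k$, then $|\zeta|_{(k)}\ge z_k/\sqrt{1+2\varepsilon}\ge(1-\varepsilon)z_k$.
\end{proof}

\paragraph{Construction of the instances.}
Fix $x\ne0$. By symmetry, assume $x_1\ge\dots\ge x_d\ge0$. Choose $z\in K$, nonnegative and ordered in the same way, with $\ip xz=\|x\|_*$. Draw $\zeta$ as in Lemma~\ref{lem:imitate}.

Let $O$ be the set of signed permutations of $x$. Choose $v$ with $c=\min_{w\in O}|\ip wv|>0$, and let $O_-=\{w\in O:\ip wv<0\}$. With probability at least $0.9$,
\[
\max_{w\in O}\ip w\zeta=\sum_kx_k|\zeta|_{(k)}\ge(1-\varepsilon)\|x\|_* .
\]
Since $O=O_-\cup(-O_-)$ and $\zeta$ is symmetric, the event
\begin{equation}\label{eq:A}
\max_{w\in O_-}\ip w\zeta\ge(1-\varepsilon)\|x\|_*
\end{equation}
has probability at least $0.45$.

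Use the saturated design and $\X=\{0\}\cup tO_-$, where $t>0$. Give the rule the rewards $Y=v+\zeta$, and write its output as $t\widehat w$. We read this one experiment in two ways.

\paragraph{Reading $\zeta$ as noise.}
Take $\vartheta=v$ and noise law $\nu$. The unique optimal action is $0$, and every other action has regret at least $ct$. With probability at least $0.8$ the regret is at most $b$. The output then puts weight at most $b/(ct)$ on nonzero actions, so
\begin{equation}\label{eq:B}
\|\widehat w\|_2\le\frac{b\|x\|_2}{ct}.
\end{equation}

\paragraph{Reading $\zeta$ as signal.}
For each value of $\zeta$, take $\vartheta=v+\zeta$ and no noise. Every point of $\X$ has complexity at most $tG(x)$. So, conditionally on $\zeta$, with probability at least $0.8$,
\begin{equation}\label{eq:C}
\max_{w\in O_-}\ip w{v+\zeta}-\ip{\widehat w}{v+\zeta}\le G(x)+b/t .
\end{equation}

\paragraph{Combining the two readings.}
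The joint law of $(\zeta,\widehat w)$ is the same in both. Events \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C} therefore hold together with probability at least $0.05$. On their intersection,
\[
G(x)\ge(1-\varepsilon)\|x\|_*-\|x\|_2\|v\|_2-\frac bt\Big(1+\frac{\|x\|_2\|v+\zeta\|_2}c\Big).
\]
The support of $\zeta$ is finite and does not depend on $t$ or $v$. Let $t\to\infty$, and then scale $v$ to zero. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
By scaling, take $\Lambda=1$. Under Gaussian noise, $Y\sim N(\vartheta,I)$ is sufficient for every design, so the Gaussian lower bounds do not depend on the design.

\subsection{Part (a)}
\paragraph{Upper bound.}
First-order optimality in \eqref{eq:ridge} gives $\ip{x^\star-\widehat x}{Y-\lambda\widehat x}\le0$. With $w=x^\star-\widehat x$, it follows that
\begin{equation}\label{eq:square}
\ip w\vartheta\le\ip w{\lambda x^\star-\xi}-\lambda\|w\|_2^2\le\frac{\|\lambda x^\star-\xi\|_2^2}{4\lambda}.
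\end{equation}
For $q\ge2$ we have $\lambda\|x^\star\|_2\le d^{1/q}d^{1/2-1/q}=\sqrt d$. Also $\E\xi=0$ and $\E\|\xi\|_2^2\le d$. The expected regret is thus at most $2d/(4\lambda)=d^{1/p}/2$.

\paragraph{Lower bound.}
Use the saturated design and $\X=d^{-1/q}\{\pm1\}^d$. Let $\vartheta$ and $\xi$ be independent and uniform on $\{\pm1\}^d$. Write the output as $d^{-1/q}\widehat u$, with $\widehat u\in[-1,1]^d$. The regret is
\begin{equation}\label{eq:erase}
d^{-1/q}\sum_j(1-\widehat u_j\vartheta_j)\ \ge\ d^{-1/q}\sum_{j:\,Y_j=0}(1-\widehat u_j\vartheta_j).
\end{equation}
Given $Y$ and $\widehat u$, the signs $\vartheta_j$ with $Y_j=0$ are independent and uniform. The number of such indices is binomial with mean $d/2$. The right side therefore has mean $d^{1/p}/2$.

\paragraph{Fixed confidence.}
The last sum in \eqref{eq:erase} has variance at most $d$, so it is $(\frac12+o(1))d$ with probability $1-o(1)$. Conversely, Lemmas~\ref{lem:valid} and~\ref{lem:K}(a) give $\|\xi\|_2\le\beta\sqrt d$ with probability at least $1-\delta/2$. Inserting this and \eqref{eq:onedir} into \eqref{eq:square} bounds the regret by $(\frac12+o(1))d^{1/p}$ with probability at least $1-\delta$, for fixed $\delta$.

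\subsection{Parts (b) and (c)}
Maximize $\ip xY$ over $\X\cap B_q$. The regret is at most $\ip{\widehat x-x^\star}\xi$, whose mean is at most $\E\|\xi\|_p$. The usual subgaussian moment and maximum bounds give
\[
\E\|\xi\|_p\lesssim\sqrt p\,d^{1/p}\qquad\text{and}\qquad\E\|\xi\|_p\le d^{1/p}\sqrt{2\log(2d)} .
\]
This proves the upper bounds. Since $\Risk_q^{\sf G}\le\Risk_q$, it suffices to prove the lower bounds for Gaussian noise.

For (b), take $\X=B_q$ and $\vartheta\sim N(0,I)$. The posterior mean $Y/2$ has the law of $\vartheta/\sqrt2$, so the Bayes regret is
\[
\E\|\vartheta\|_p-\E\|Y/2\|_p=(1-1/\sqrt2)\,\E\|\vartheta\|_p .
\]
It is classical that $\E\|\vartheta\|_p\asymp\sqrt{\min\{p,\log d\}}\,d^{1/p}$ (see, e.g., \cite{pvz}).

For (c), fix $\varepsilon\in(0,1)$. Take $\X=\{e_1,\dots,e_d\}$ and $\vartheta=(1-\varepsilon)\sqrt{2L}\,e_J$, with $J$ uniform. The Bayes rule selects the largest coordinate of $Y$. The maximum of $d-1$ independent standard normals, divided by $\sqrt{2L}$, tends to one in probability. So the Bayes rule finds $J$ with probability $o(1)$, and its regret is $(1-\varepsilon-o(1))\sqrt{2L}$. Let $\varepsilon\to0$.

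\subsection{Part (d)}
The upper bound follows from (a). For the lower bound, the action set is a random code whose rate is slightly above the capacity of the channel $\vartheta\mapsto Y$.

Fix $\varepsilon>0$ and let $M=\lceil2^{d/2}e^{\varepsilon d}\rceil$. Draw $c_1,\dots,c_M$ independently from $N(0,I)$ and reveal them to the learner. Set $\X=\{c_i/\|c_i\|_2:i\le M\}$ and $\vartheta=c_J$, with $J$ uniform. The optimal value $\|c_J\|_2$ has mean $(1+o(1))\sqrt d$. Let $\widehat x$ be the Bayes decision given the list and $Y$. With $Z=\vartheta-Y/2$, its value is $\ip{\widehat x}{Y/2}+\ip{\widehat x}Z$.

\paragraph{The first term.}
Define $t>1/\sqrt2$ by $1-t^2=e^{-4\varepsilon}/2$. For $i\ne J$, the vector $c_i$ is independent of $Y$. By the standard spherical cap bound, its cosine with $Y$ exceeds $t$ with probability at most $(1-t^2)^{(d-1)/2}=o(1/M)$. The cosine of $c_J$ with $Y$ tends to $1/\sqrt2$ in probability. So all $M$ cosines are at most $t$ with probability $1-o(1)$. Since $\E\|Y/2\|_2^2=d/2$, Cauchy--Schwarz gives
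\[
\E\ip{\widehat x}{Y/2}\le(t+o(1))\sqrt{d/2}.
\]

\paragraph{The second term.}
Let $\ell(c,y)$ be the density of $N(c,I)$ with respect to $N(0,2I)$ at $y$. Let $Q$ be the law under which $Y\sim N(0,2I)$ is independent of the list. Put $W_i=\ell(c_i,Y)(c_i-Y/2)$. Changing measure for each value of $J$ gives
\[
\E\ip{\widehat x}Z=\E_Q\Big\langle\widehat x,\frac1M\sum_iW_i\Big\rangle\le\E_Q\Big\|\frac1M\sum_iW_i\Big\|_2 .
\]
Under $Q$ and given $Y$, the $W_i$ are independent. They are centered, because $Y/2$ is the posterior mean under the prior $N(0,I)$.

Split each $W_i$ according to whether $\ell(c_i,Y)\le\tau$, where $\tau=2^{d/2}e^{\varepsilon d/2}$, and center both parts given $Y$. Bound the truncated part in $L^2$ and the remainder in $L^1$. Changing back to the original law, we get
\[
\E_Q\Big\|\frac1M\sum_iW_i\Big\|_2\le\sqrt{\frac\tau M\,\E\|Z\|_2^2}+2\,\E\big[\|Z\|_2\mathbf 1\{\ell(\vartheta,Y)>\tau\}\big].
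\]
Here $\E\|Z\|_2^2=d/2$ and $\tau/M\to0$. Moreover,
\[
\log\ell(\vartheta,Y)=\tfrac d2\log2-\tfrac12\|\xi\|_2^2+\tfrac14\|Y\|_2^2 ,
\]
so the law of large numbers gives $\P(\ell(\vartheta,Y)>\tau)\to0$. By Cauchy--Schwarz, $\E\ip{\widehat x}Z\le o(\sqrt d)$.

The Bayes regret, averaged over lists, is therefore at least $(1-t/\sqrt2-o(1))\sqrt d$. Some fixed list does at least as well as the average, and all its instances lie in $\CB_2(1)$. Finally, $t/\sqrt2\to1/2$ as $\varepsilon\to0$. \qed

\section{Adaptation and separation}\label{app:free}

\subsection{Proof of Theorem~\ref{thm:free}}
We build one candidate per class from a first estimate $Y_1$. We then select among the candidates with an independent, much noisier estimate $Y_2$.

\begin{lemma}\label{lem:select}
Let $\widehat x_1,\dots,\widehat x_N$ be random vectors with $\|\widehat x_k\|_2\le R_k$, for deterministic $R_k>0$. Let $Y_2=\vartheta+\xi_2$ be independent of them, with $\xi_2/\sigma$ satisfying \eqref{eq:subg}. Put $t=\sqrt{2\log(eNR_{\max}/R_{\min})}$, and let $\widehat k$ maximize $\ip{\widehat x_k}{Y_2}-t\sigma R_k$. Then, for every $k$,
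\[
\E\ip{\widehat x_{\widehat k}}\vartheta\ge\E\ip{\widehat x_k}\vartheta-2t\sigma R_k .
\]
\end{lemma}
\begin{proof}
By the choice of $\widehat k$,
\[
\ip{\widehat x_{\widehat k}}\vartheta\ge\ip{\widehat x_k}{Y_2}-t\sigma R_k-\sum_j\big(\ip{\widehat x_j}{\xi_2}-t\sigma R_j\big)_+ .
\]
Since $t\ge1$, the $j$th summand has mean at most $\sigma R_j\int_t^\infty e^{-u^2/2}du\le\sigma R_je^{-t^2/2}$. These means total at most $\sigma R_{\min}\le t\sigma R_k$. Finally, $\E\ip{\widehat x_k}{\xi_2}=0$.
\end{proof}

\paragraph{Part (a).}
Draw an independent $g\sim N(0,I)$, and set $Y_1=Y+\sqrt\varepsilon\,g$ and $Y_2=Y-g/\sqrt\varepsilon$. These are independent Gaussian vectors with mean $\vartheta$ and covariances $(1+\varepsilon)I$ and $(1+1/\varepsilon)I$.

Index the candidates by pairs $k=(q',\Lambda')$. Here $1/q'$ runs over the multiples of $1/\lceil L/\varepsilon\rceil$ in $[0,1]$, and $\Lambda'$ runs over the numbers $e^{\varepsilon i}/B\le e^\varepsilon B$ with $i=0,1,\dots$. Put $\X_k=\X\cap\Lambda'B_{q'}$, and discard $k$ if this set is empty. Let $R_k$ be the Euclidean radius of $\Lambda'B_{q'}$.

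Take a rule whose Gaussian risk on $\CB_{q'}(\Lambda')$ is at most $(1+\varepsilon)\Risk^{\sf G}_{q'}(\Lambda')$. Run it with the saturated design, the action set $\X_k$ and the rewards $Y_1/\sqrt{1+\varepsilon}$. This is a Gaussian instance of $\CB_{q'}(\Lambda')$ with parameter $\vartheta/\sqrt{1+\varepsilon}$. Its output $\widehat x_k\in\conv\X_k$ is a mixture of the original policies and has norm at most $R_k$.

Suppose the true instance lies in $\CB_q(\Lambda)$. Choose grid values with $0\le1/q-1/q'\le\varepsilon/L$ and $\Lambda\le\Lambda'\le e^\varepsilon\Lambda$. Then
\[
\Lambda B_q\subseteq\Lambda'B_{q'}\subseteq e^{2\varepsilon}\Lambda B_q .
\]
The first inclusion gives $x^\star\in\X_k$. The second gives $\Risk^{\sf G}_{q'}(\Lambda')\le e^{2\varepsilon}\Risk^{\sf G}_q(\Lambda)$. So $\widehat x_k$ has expected regret at most $(1+\varepsilon)^{3/2}e^{2\varepsilon}\sqrt n\,\Risk_q^{\sf G}(\Lambda)$. The second inclusion and Theorem~\ref{thm:minimax}(b) also give
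\[
R_k\le e^{2\varepsilon}\Lambda\,d^{1/p-1/\max\{p,2\}}\lesssim d^{-1/\max\{p,2\}}\sqrt n\,\Risk_q^{\sf G}(\Lambda).
\]
Apply Lemma~\ref{lem:select}, with $\sigma^2\le2/\varepsilon$ and $t^2\lesssim\log(dB/\varepsilon)$.

\paragraph{Part (b).}
We use \cite[Corollary~1.5]{mss}. It states that if $\sum_iu_iu_i^\top=I$ and $\|u_i\|_2^2\le\kappa$ for all $i$, then for every positive integer $m$ the indices can be partitioned into $m$ sets $T$, each with
\[
\sum_{i\in T}u_iu_i^\top\preceq\big(m^{-1/2}+\sqrt\kappa\big)^2I .
\]
For $m=1/\varepsilon$ and $\kappa=\varepsilon^3/25$, the right side is at most $\varepsilon(1+\varepsilon/2)I$. Let $T$ be one of the parts and let $A=\sum_{i\in T}u_iu_i^\top$. Subtracting the other $m-1$ parts from $I$ bounds $A$ from below, and we get $\frac\varepsilon2I\preceq A\preceq2\varepsilon I$. Set
\[
Y_1=(I-A)^{-1}\sum_{i\notin T}u_ir_i,\qquad Y_2=A^{-1}\sum_{i\in T}u_ir_i .
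\]
Since $r_i=\ip{u_i}\vartheta+\eta_i$, these are independent unbiased estimates of $\vartheta$. We have $\E\|Y_1-\vartheta\|_2^2\le d/(1-2\varepsilon)$, and $Y_2$ satisfies the hypothesis of Lemma~\ref{lem:select} with $\sigma^2=2/\varepsilon$.

Let $R_k$ run over the numbers $e^{\varepsilon i}/B\le e^\varepsilon\sqrt d\,B$, with $i=0,1,\dots$, for which $\X\cap R_kB_2$ is nonempty. Obtain $\widehat x_k$ from the objective in \eqref{eq:ridge}, using $Y_1$, the set $\X\cap R_kB_2$ and $\lambda=\sqrt d/R_k$.

On $\CB_q(\Lambda)$ with $q\ge2$, some $k$ satisfies $\|x^\star\|_2\le R_k\le e^\varepsilon d^{1/p-1/2}\Lambda$. By \eqref{eq:square}, this candidate has expected regret at most
\[
\frac{R_k\sqrt d}{2(1-2\varepsilon)}\le\frac{e^\varepsilon}{1-2\varepsilon}\cdot\frac{d^{1/p}\Lambda}2 .
\]
Lemma~\ref{lem:select}, again with $t^2\lesssim\log(dB/\varepsilon)$, completes the proof. \qed

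\subsection{Proof of Proposition~\ref{prop:separation}}
Pessimism over $Y-K_0$ maximizes $\ip xY-h(x)$, where $h(x)=\max_{z\in K_0}\ip xz$. Suppose $x\ne0$ satisfies $h(x)\ge(1-o(1))\sqrt d\,\|x\|_2$. Take $\X=\{0,x\}$, and choose $\vartheta$ with
\[
\ip x\vartheta=h(x)-d^{1/4}\|x\|_2=(1-o(1))\,h(x).
\]
For large $d$ the optimal action is $x$. The rule returns $0$ whenever $\ip x\xi<d^{1/4}\|x\|_2$, even if it optimizes over mixtures. This event has probability $1-o(1)$, and on it the regret is $(1-o(1))h(x)$.

For (a), PUNC has $h(x)=\sqrt{2\log(d/\delta)}\,\|x\|_1$. Take $x=\Lambda d^{-1/q}(1,\dots,1)$.

For (b), the set $K_0$ contains a point $z$ whose norm is at least the median of $\|\xi\|_2$, which is $(1-o(1))\sqrt d$. Take $x=\Lambda z/\|z\|_2$. \qed

\end{document}
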